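# Learning Negative Mixture Models from Noisy Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The complex tensor power method of Rabusseau and Denis computes the parameters of a mixture with weights of both signs from its exact moment tensors. We study the same iteration under arbitrary perturbations and obtain three results. (i) From a *single* complex Gaussian starting point, it approaches one of the $k$ components in $\log_2\log k+O(1)$ steps, provided that the unfoldings of the noise have spectral norm below a threshold *independent of $k$*. For well-conditioned tensors, this raises the worst-case operator-norm tolerance of the randomly initialized power method from order $1/k$ to order $1/\sqrt k$, and it removes the restarts. (ii) The same statement is false for real starting points, even with positive weights. (iii) All the parameters of a negative mixture with linearly independent means can be recovered by power iterations, with a noise tolerance and an error bound that are free of the dimension.

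## 1 Introduction

A *negative mixture* is a probability density $w_1f_1+\dots+w_kf_k$ in which some weights are negative. For several families, including spherical Gaussians, the low-order moments determine the tensors

$$M_2=\sum_{i=1}^k w_i\,\mu_i\otimes\mu_i\qquad\text{and}\qquad \mathcal M_3=\sum_{i=1}^k w_i\,\mu_i^{\otimes3},\tag{1}$$

where the $\mu_i$ are the means. When these are linearly independent, Rabusseau and Denis (2014) whiten $\mathcal M_3$ into a complex tensor $\mathcal T=\sum_i z_i\nu_i^{\otimes 3}$ with $\nu_i^\top\nu_j=\delta_{ij}$. Their main theorem states that a complex power iteration on $\mathcal T$ converges quadratically to a component from almost every starting point. It needs the exact tensor, and they leave the robustness analysis as an open direction.

More is known when the $\nu_i$ form a real orthonormal basis. Anandkumar et al. (2014, Theorem 5.1) allow noise of operator norm $O(z_{\min}/k)$, using polynomially many random restarts for each component. Wang and Anandkumar (2016, Theorem 2.2) reach $O(z_{\min}/\sqrt k)$ under a further assumption on the noise along the iterates. They point out that their condition returns to $O(z_{\min}/k)$ for unstructured noise. Sharan and Valiant (2017) prove convergence from a random start for incoherent low-rank tensors.

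Larger worst-case noise has been handled by changing the algorithm. An initialization by singular vectors tolerates operator norm of order $1/\sqrt k$ (Anandkumar et al., 2015). The sum-of-squares algorithm of Ma et al. (2016, Theorem 1.1) tolerates the larger class of perturbations whose unfoldings have small constant spectral norm. These guarantees again concern real orthonormal components. Signed weights can be treated by simultaneous diagonalization, whose robust analyses require inverse polynomial noise (Goyal et al., 2014; Bhaskara et al., 2014).

In this paper, we show that the iteration of Rabusseau and Denis, unchanged and run once, already tolerates noise of constant unfolding norm (Theorem 5). The constant is polynomial in the failure probability and in the inverse of a condition number. The result appears to be new for positive weights too, and it depends on the starting point being complex.

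The reason is that the iterates are holomorphic functions of the starting point. If that point moves along a complex Brownian motion, they are martingales, so the noise cannot give them a drift. We freeze each coordinate of the motion just below the size of the final maximum, and we control the resulting trajectory by matrix concentration. The few coordinates that were frozen then contribute almost additively, and one of them dominates.

Section 2 gives notation and probabilistic tools. Section 3 shows how real starting points fail. The main theorem is proved in Section 4, and its tools are applied to negative mixtures in Section 5. Technical proofs are collected in the appendix.

## 2 Preliminaries

### 2.1 Tensors and pseudo-orthonormal decompositions

Tensors act without conjugation: $(u\otimes v\otimes w)(A,B,C)=A^\top u\otimes B^\top v\otimes C^\top w$. Bilinear maps on $\mathbb C^n$ are identified with third-order tensors. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm.

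The *operator norm* $\|\mathcal E\|_{\rm op}$ is the supremum of $|\mathcal E(u,v,w)|$ over complex unit vectors. The *unfolding norm* $\|\mathcal E\|_\flat$ is the largest spectral norm of the three $n\times n^2$ unfoldings of $\mathcal E$. Equivalently, it is the largest Frobenius norm of a contraction of one mode with a unit vector. Hence

$$\|\mathcal E\|_{\rm op}\le\|\mathcal E\|_\flat\le\sqrt n\,\|\mathcal E\|_{\rm op}.\tag{2}$$

For a real tensor, the second inequality also holds with the real operator norm. Applying a matrix $A$ to one mode multiplies either norm by at most $\|A\|$.

A decomposition $\mathcal T=\sum_{i=1}^kz_i\nu_i^{\otimes3}$, with $z_i\in\mathbb C\setminus\{0\}$ and $\nu_i\in\mathbb C^n$, is *pseudo-orthonormal* if $V=[\nu_1\cdots\nu_k]$ satisfies $V^\top V=I$. Let $z_{\min}$ and $z_{\max}$ be the extreme values of $|z_i|$. We define its *condition number* by

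$$\chi=\max\left\{2,\ \|V\|,\ \frac{z_{\max}}{z_{\min}},\ \frac{\log 2n}{\log 2k}\right\}.$$

After whitening (1), we have $n=k$, and $\|V\|$ is at most the condition number of the matrix with columns $|w_i|^{1/2}\mu_i$. For positive weights, $\|V\|=1$.

### 2.2 Complex Gaussian vectors and martingales

Complex Gaussian vectors are circularly symmetric about their mean. A centered scalar one of variance $\sigma^2$ satisfies $\mathbb P(|\xi|\ge r)=e^{-r^2/\sigma^2}$.

Let $W$ be a standard complex Brownian motion in finite dimension, with $\mathbb E\,W_sW_s^*=sI$. We say that $(X_s)_{s\in[0,1]}$ has *speed $a$* if $X_s=\int_0^sH\,dW$ for a predictable matrix process with $\|H\|\le a$. If $P$ is a holomorphic polynomial map with $P(0)=0$, Itô's formula has no second-order term:

$$P(X_s)=\int_0^sP'(X)H\,dW.\tag{3}$$

The next two lemmas follow from known inequalities (Appendix A.1). Lemma 1(a) is a martingale form of the bound on random contractions used by Ma et al. (2016).

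**Lemma 1.** *(a) If $X$ has speed $a$ and $G:\mathbb C^n\times\mathbb C^n\to\mathbb C^n$ is bilinear with $\|G\|_\flat\le b$, where $a,b>0$, then for $u>0$,*
$$\mathbb P\Big(\sup_s\|G(X_s,\cdot)\|\ge abu\Big)\le2ne^{-u^2/2}.$$
*(b) If $X^1,\dots,X^l$ are driven by the same $W$ and have speeds $a_1,\dots,a_l$, if $G$ is an $l$-linear map into a Euclidean space, and if $q\ge2$, then*
$$\big(\mathbb E\|G(X^1_s,\dots,X^l_s)\|^q\big)^{1/q}\le l!\,q^{l/2}a_1\cdots a_l\|G\|_F.$$

**Lemma 2.** *Let $B$ be a complex Brownian motion with $\mathbb E B_sB_s^*=s\Sigma$, where $Q^{-1}I\preceq\Sigma\preceq I$. Let $\sigma_i^2=\Sigma_{ii}$ and $A_i=\{\sup_{s\le1}|B_{s,i}|\ge r\}$. Then, for $i\ne j$,*
$$\mathbb P(A_i)\le2e^{-r^2/\sigma_i^2},\qquad \mathbb P(A_i\cap A_j)\le\big(\mathbb P(A_i)\mathbb P(A_j)\big)^{1/(2-1/Q)},$$
$$\mathbb P\Big(\max_{i\le k}|B_{1,i}|<r\Big)\le\exp\Big(-\frac1Q\sum_{i\le k}e^{-r^2/\sigma_i^2}\Big).$$

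## 3 Real Starting Points

Given a symmetric tensor $\widehat{\mathcal T}=\mathcal T+\mathcal E$ and a vector $\theta_0$, the iteration of Rabusseau and Denis is

$$\theta_t=\frac{\widehat T(\theta_{t-1})}{[\widehat T(\theta_{t-1})^\top\widehat T(\theta_{t-1})]^{1/2}},\qquad\lambda_t=\widehat{\mathcal T}(\theta_t,\theta_t,\theta_t),\qquad\text{where }\widehat T(\theta)=\widehat{\mathcal T}(I,\theta,\theta).\tag{4}$$

For real data and a real $\theta_0$, this is the usual power method. The following example shows that it has no dimension-free guarantee, even with polynomially many restarts.

**Proposition 3.** *Let $0<\delta<1$ and $\mathcal T=\sum_{i=1}^ke_i^{\otimes3}$. For all large $k$, there is a real symmetric $\mathcal E$ with $\|\mathcal E\|_\flat\le\delta$ such that, if $\theta_0$ is a standard real Gaussian vector, then with probability at least $1-e^{-k^{1/5}}$ we have $\|\theta_t\|_\infty\le1/2$ for all $t\ge2$.*

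*Proof.* Fix an integer $b\ge64/\delta^2$ and disjoint sets $I_a\subset[k]$ of size $b$, for $a\in\mathbb Z/4$. Let $u_a=b^{-1/2}\mathbf 1_{I_a}$. Write $[u,v]=u\otimes v\otimes v+v\otimes u\otimes v+v\otimes v\otimes u$, and let $\mathcal E=\mathcal E_0+\mathcal E_1$, where
$$\mathcal E_0=\frac1{\sqrt b}\sum_a\big([u_{a+1},u_a]-u_a^{\otimes3}\big),\qquad\mathcal E_1=\frac{\delta}{6\sqrt k}\sum_{j=1}^k[u_1,e_j].$$
Both have Frobenius norm at most $\delta/2$, and $\|\mathcal E_1\|_{\rm op}\le\delta/(2\sqrt k)$.

First omit $\mathcal E_1$. Since $(\mathcal T+\mathcal E_0)(I,u_a,u_a)=b^{-1/2}u_{a+1}$, the $u_a$ form a cycle of the normalized map. Its derivative at $u_a$ sends $v\perp u_a$ to
$$J_av=2\big(v|_{I_a}+(u_{a+1}^\top v)u_a+(u_{a-1}^\top v)u_{a-1}\big).$$
This vector is supported on $I_{a-1}\cup I_a$. Hence $J_{a+1}J_av$ is a multiple of $u_a$, and $J_{a+2}J_{a+1}J_a=0$.

The first and second derivatives near the cycle are bounded in terms of $b$ only. So there is $r=r(b)>0$ such that four steps send the $r$-neighborhood of $u_2$ in the sphere into its $r/2$-neighborhood, staying within $1/8$ of the cycle. For large $k$, after $\mathcal E_1$ is restored, four steps still preserve the $r$-neighborhood and stay within $1/4$ of the cycle. As $\|u_a\|_\infty\le1/8$, it suffices to show that $\theta_2$ lies in this neighborhood.

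With the stated probability, $\|\theta_0\|_\infty\le k^{1/8}$ and $k/2\le\|\theta_0\|^2\le2k$. Then $\widehat T(\theta_0)=\alpha u_1+v$, where $\alpha=\delta\|\theta_0\|^2/(6\sqrt k)$ has order $\sqrt k$, $\|v\|_\infty=O(k^{1/4})$ and $\|v\|=O(k^{5/8})$. Expanding once more gives $\widehat T(\alpha u_1+v)=\alpha^2b^{-1/2}u_2+O(k^{7/8})$. Therefore $\theta_2=u_2+O(k^{-1/8})$. ∎

The example relies on $\theta_0^\top\theta_0$ being close to $k$. For a complex Gaussian vector, this quantity has mean zero.

## 4 Noisy Tensors and the Power Method

### 4.1 Normal Form

For $x,y\in\mathbb C^n$, let $x\circ y$ and $x^{\circ d}$ have coordinates $x_iy_i$ and $x_i^d$ for $i\le k$, and $0$ for $i>k$. From now on, $\|x\|_\infty=\max_{i\le k}|x_i|$, and $\operatorname{diag}(x)$ is the map $y\mapsto x\circ y$. We consider maps

$$f(x)=F(x,x),\qquad F(x,y)=x\circ y+E(x,y),\qquad\|E\|_\flat\le\delta,\tag{5}$$

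where $E$ is bilinear, $E(x,y)=E(y,x)$ and $0<\delta\le1$. The product $\circ$ has unfolding norm $1$, so $\|F\|_\flat\le2$. We write $F_x=F(x,\cdot)$ and $E_x=E(x,\cdot)$, and $f^t$ for the $t$-th iterate.

To put (4) in this form, let $Z$ be the diagonal matrix of the $z_i$, and let the columns of $V_0$ be an orthonormal basis of $\ker V^\top$. Set
$$\Phi\theta=\big(ZV^\top\theta,\ z_{\min}V_0^*(I-VV^\top)\theta\big),\qquad\text{so that}\qquad\Phi^{-1}(a,b)=VZ^{-1}a+V_0b/z_{\min}.$$
Then $\|\Phi\|\le3\chi^2z_{\min}$ and $\|\Phi^{-1}\|\le2\chi/z_{\min}$. Since $\Phi\nu_i=z_ie_i$, we have $\Phi\widehat T(\theta)=f(\Phi\theta)$, where $E(x,y)=\Phi\,\mathcal E(I,\Phi^{-1}x,\Phi^{-1}y)$ satisfies

$$\|E\|_\flat\le12\chi^4\|\mathcal E\|_\flat/z_{\min},\qquad\|E\|_{\rm op}\le12\chi^4\|\mathcal E\|_{\rm op}/z_{\min}.\tag{6}$$

For $i\le k$, let $\mathcal C_i$ be the cone of nonzero multiples of the vectors $e_i+v$ with $v\perp e_i$ and $\|v\|\le1/10$.

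**Lemma 4.** *Suppose that $\epsilon=\|E\|_{\rm op}\le1/100$. Then $f(\mathcal C_i)\subset\mathcal C_i$. If $x\in\mathcal C_i$ and $f^t(x)$ is proportional to $e_i+v_t$ with $v_t\perp e_i$, then $(v_t)$ converges and $\|v_t\|\le\max\{(3\|v_0\|)^{2^t},3\epsilon\}$.*

*Proof.* Let $x=e_i+v$, and let $\perp$ denote setting coordinate $i$ to zero. One step replaces $v$ by
$$g(v)=\frac{v\circ v+E(x,x)^\perp}{1+E(x,x)_i},\qquad\|g(v)\|\le\frac{\|v\|^2+1.01\epsilon}{1-1.01\epsilon}\le\max\{3\|v\|^2,3\epsilon\}.$$
Invariance and the bound follow by induction. Differentiating gives $\|g'\|\le1/4$ for $\|v\|\le1/10$, so $g$ is a contraction. ∎

### 4.2 Power Method for Noisy Complex-Valued Tensors

**Theorem 5.** *There is an absolute constant $C$ with the following property. Let $\mathcal T=\sum_{i=1}^kz_i\nu_i^{\otimes3}\in\bigotimes^3\mathbb C^n$ be a pseudo-orthonormal decomposition with condition number $\chi$, and let $0<p\le1/2$. Let $\mathcal E$ be any symmetric tensor such that*
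$$\|\mathcal E\|_\flat\le(p/\chi)^C\,z_{\min}.$$
*Draw $\theta_0$ from the standard complex Gaussian distribution, and let $t_0=\lceil\log_2\log(2k)+C\log(\chi/p)\rceil$.*

*Then the iteration (4) is almost surely well defined. With probability at least $1-p$, it converges up to sign, and there are $i\in[k]$ and signs $s_t=\pm1$ such that, for all $t\ge t_0$,*
$$\|s_t\theta_t-\nu_i\|+\Big|\frac{s_t\lambda_t}{z_i}-1\Big|\le\chi^C\,\frac{\|\mathcal E\|_{\rm op}}{z_{\min}}+2^{-2^{t-t_0}}.$$

When $\mathcal E=0$, every $p$ is allowed, and we recover quadratic convergence from almost every starting point. By (2), the hypothesis holds whenever $\|\mathcal E\|_{\rm op}\le(p/\chi)^Cz_{\min}/\sqrt n$. No threshold on $\|\mathcal E\|_\flat$ can grow with the dimension, since $\mathcal E=-\mathcal T$ has unfolding norm $1$ when $\mathcal T=\sum_ie_i^{\otimes3}$.

The gain over earlier analyses concerns the dependence on $k$. The exponent $C$ that we obtain is large, and our threshold involves $z_{\max}/z_{\min}$, whereas that of Anandkumar et al. (2014) does not.

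The main step is the following proposition, proved in Section 4.3. Throughout, $L=\log(2k)$.

**Proposition 6.** *There is an absolute constant $Q_0$ such that the following holds for $Q\ge Q_0$. Let $f$ be as in (5) with $\delta=Q^{-700}$ and $\log(2n)\le QL$. Let $x_0$ be a centered complex Gaussian vector with covariance $Q^{-1}I\preceq\Sigma\preceq I$. There is an integer $m$ with $2^m\le Q^{64}L$ such that $f^m(x_0)\in\bigcup_i\mathcal C_i$ with probability at least $1-1/Q$.*

*Proof of Theorem 5.* Take $Q=\max\{Q_0,36\chi^6,1/p\}$ and $x_0=\Phi\theta_0/\|\Phi\|$. By (6) and the bounds on $\Phi$, Proposition 6 applies if $C$ is large enough. By Lemma 4, with probability at least $1-p$ there is $i$ such that, for $t\ge m$, the unnormalized iterate $\widehat T^t(\theta_0)$ is proportional to
$$\nu_i+z_i\Phi^{-1}v_t,\qquad\text{where }\|v_t\|\le\max\{2^{-2^{t-m}},\,36\chi^4\|\mathcal E\|_{\rm op}/z_{\min}\}.$$
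We have $\|z_i\Phi^{-1}\|\le2\chi^2$, $\nu_i^\top\nu_i=1$ and $\|\nu_i\|\le\chi$. Once $\chi^4\|v_t\|$ is below a small constant, normalization therefore gives $s_t\theta_t=\nu_i+O(\chi^4\|v_t\|)$. Since $\|\mathcal T\|_{\rm op}\le\chi^4z_{\min}$,
$$s_t\lambda_t=z_i+O\big(\chi^{10}z_{\min}\|v_t\|+\chi^3\|\mathcal E\|_{\rm op}\big).$$
A further $O(\log\chi)$ steps after step $m$ absorb the factor $O(\chi^{10})$ in front of $2^{-2^{t-m}}$. This proves the bound. Convergence follows from that of $v_t$.

Finally, $\widehat T^t(\theta_0)^\top\widehat T^t(\theta_0)$ is a polynomial in $\theta_0$. Lemma 4 with $v_0=0$ shows that it is nonzero at $\theta_0=\nu_1$. It is therefore nonzero almost surely, for every $t$. ∎

### 4.3 Reaching a Cone

We use three lemmas, proved in the appendix. In this section and in their proofs, $d$ stands for $2^t$.

The first lemma says that the noise hardly increases the growth rate of the iterates.

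**Lemma 7.** *Let $X$ have speed $1$, with $\|X_s\|_\infty\le r$ for all $s$. Let $\Lambda\ge1$, $0<\eta\le1$ and $\delta\Lambda^2\le(\eta/13)^3$. Outside an event of probability at most $4n(m+1)e^{-\Lambda^2r^2/2}$, the vectors $y_t=f^t(X_1)$, $t\le m$, satisfy*

$$\|F_{y_t}-\operatorname{diag}(X_1^{\circ d})\|\le(e^{\eta d}-1)r^d,\qquad\|F_{y_t}\|\le(re^\eta)^d,\tag{7}$$

$$\|y_t\|_\infty\le(re^\eta)^d,\quad\|E_{y_t}\|\le\delta\Lambda d\,(re^\eta)^d,\quad\|E(y_t,y_t)\|_\infty\le2\delta\Lambda^2d^2(re^\eta)^{2d}.\tag{8}$$

*Outside the same event, $y_t$ equals the value at time $1$ of a process of speed $d(re^\eta)^{d-1}$.*

The second lemma is deterministic. It describes the effect of one large coordinate.

**Lemma 8.** *Let $y_t=f^t(h)$ satisfy (8) for $t\le m$, with $\Lambda\ge1$. Suppose that $4\eta\le\gamma\le1$ and $17\delta\Lambda^2/\gamma^2\le\min\{\eta/2,\gamma^2/6400\}$. For $i\le k$, let $y^i_t(\zeta)$ be the $t$-th iterate of $h$ with its $i$-th coordinate replaced by $\zeta$. Let $P^i_t(\zeta)$ be the $i$-th coordinate of $y^i_t(\zeta)$, and let $\Delta^i_t(\zeta)=y^i_t(\zeta)-y_t$. For $t\le m$ and $|\zeta|\ge re^\gamma$,*
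$$(|\zeta|e^{-\eta})^d\le|P^i_t|\le(|\zeta|e^\eta)^d,\qquad\|\Delta^i_t\|\le3|P_t^i|,\qquad\|(\Delta^i_t)^\perp\|\le|P^i_t|/100,$$
*where $\perp$ sets coordinate $i$ to zero. For $|\zeta|\le re^\gamma$, we have $\|\Delta^i_t\|\le3(re^{\gamma+\eta})^d$.*

The third lemma excludes ties. It is an analogue of condensation in the random energy model (Derrida, 1981).

**Lemma 9.** *Let $\xi_i$ be at most $k$ independent complex Gaussian variables, with means of modulus at most $b$ and variances at least $\beta$, where $0<\beta\le b^2$. Let $0\le r\le b$, and let $D$ be an integer with $1.6^D\ge100k$. Let $P^i$ be polynomials such that $(|\zeta|/1.1)^D\le|P^i(\zeta)|\le(1.1|\zeta|)^D$ for $|\zeta|\ge r$. Put $Y_i=|P^i(\xi_i)|\mathbf 1\{|\xi_i|\ge r\}$, and call $i$ dominant if $Y_i>100\sum_{j\ne i}Y_j$. Then*
$$\mathbb P\Big(\max_i|\xi_i|\le b,\ \sum_iY_i>0,\ \text{and no index is dominant}\Big)\le\frac{10^5b^2}{\beta D}.$$

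*Proof of Proposition 6.* Call an event *likely* if it fails with probability $O(Q^{-2})$. We will intersect a bounded number of likely events. All inequalities are for $Q$ large enough. Let $x_t=f^t(x_0)$, let $\xi_i$ be the coordinates of $x_0$, and let $\sigma_i^2=\Sigma_{ii}$.

**Choice of a level.** If $k\ge Q^5$, define $R$ by $\sum_{i\le k}e^{-R^2/\sigma_i^2}=Q^2$. Since $1/Q\le\sigma_i^2\le1$, we have $L/(2Q)\le R^2\le L$. If $k<Q^5$, let $R=Q^{-2}$. In both cases,
$$L/Q^5\le R^2\le L\qquad\text{and}\qquad\sum_{i\le k}e^{-R^2/\sigma_i^2}\le Q^5.$$
It is likely that $\|x_0\|_\infty\ge R$. This follows from Lemma 2 in the first case, and from $\mathbb P(|\xi_1|<R)\le QR^2$ in the second.

We choose the other parameters according to the size of $L$.

| | $\gamma$ | $\eta$ | $D=2^m$ |
|---|---|---|---|
| Case I: $L<Q^{30}$ | $Q^{-31}$ | $Q^{-200}$ | in $[Q^{63},2Q^{63})$ |
| Case II: $L\ge Q^{30}$ | $Q^{-6}$ | $Q^{-25}$ | in $[Q^{20}L,2Q^{20}L)$ |

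In both cases $\gamma D\ge Q^2L$. Let $\rho=Re^{-2\gamma}$, $\Lambda=Q^4$, $b=2\sqrt{QL}$ and $N=(Re^{-\eta})^D$. The numerical hypotheses of Lemmas 7 and 8 hold. For $r\ge\rho$, Lemma 7 fails with probability at most $4n(m+1)e^{-Q^3L/4}$. It is therefore likely to succeed simultaneously for any $k+2$ given processes.

**Freezing the large coordinates.** Write $x_0=B_1$, where $B=B'+B''$, and $B',B''$ are independent complex Brownian motions with covariances $\Sigma-I/Q$ and $I/Q$ per unit time. Let $S$ be the set of $i\le k$ for which $|B_{s,i}|$ reaches $\rho$ during $[0,1]$. Let $\tau_i$ be the first such time, and let $\tau_i=1$ for $i\notin S$.

The process $(B_{s\wedge\tau_i,i})_{i\le n}$ has speed $1$ and is bounded by $\rho$ in $\|\cdot\|_\infty$. Let $h$ be its value at time $1$, and let $y_t=f^t(h)$. The vector $x_0-h$ is supported on $S$, and (7) and (8) are likely with $r=\rho$.

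Let $\pi_i=\mathbb P(i\in S)$. Lemma 2 gives
$$\sum_i\pi_i\le2Q^5e^{Q(R^2-\rho^2)}\le2Q^5e^{4\gamma QL}.$$
By Markov's inequality, it is likely that $|S|\le Q^9$ in Case I and $|S|\le e^{L/Q^4}$ in Case II.

It is also likely that $\|h\|\le Q\sqrt n$, since $\mathbb E\|h\|^2\le n$. By (7), $\|y_m\|\le(\rho e^\eta)^{D-1}\|h\|$. Using $\rho\ge Q^{-3}$, $n\le e^{QL}$ and $\gamma D\ge Q^2L$, we obtain

$$\max\big\{\|y_m\|,\ \|h^{\circ D}\|,\ 3k(\rho e^{\gamma+\eta})^D\big\}\le N/100.\tag{9}$$

**Case I.** Here $S$ is small enough for a direct perturbation argument. Let $a=\|x_0\|_\infty\ge R$, $\Delta_t=x_0^{\circ d}-h^{\circ d}$ and $\varepsilon_t=x_t-y_t-\Delta_t$. Then $\varepsilon_0=0$ and
$$\varepsilon_{t+1}=2\big(F_{y_t}-\operatorname{diag}(h^{\circ d})\big)\Delta_t+E(\Delta_t,\Delta_t)+2F_{y_t+\Delta_t}\varepsilon_t+F(\varepsilon_t,\varepsilon_t).$$
We have $\|\Delta_t\|\le2\sqrt{|S|}\,a^d\le Q^5a^d$, and (7) gives $\|F_{y_t}-\operatorname{diag}(h^{\circ d})\|\le4Q^{-137}a^d$. Comparing $F_{y_t+\Delta_t}$ with $\operatorname{diag}(x_0^{\circ d})$, we get $\|F_{y_t+\Delta_t}\|\le\frac54a^d$. Thus $\alpha_t=\|\varepsilon_t\|/a^d$ satisfies
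$$\alpha_{t+1}\le Q^{-131}+\tfrac52\alpha_t+2\alpha_t^2.$$
By induction, $\alpha_t\le3^tQ^{-131}\le D^2Q^{-131}\le1/100$ for $t\le m$.

Given $B'$, the $\xi_i$ are independent, with means $B'_{1,i}$ and variance $1/Q$. It is likely that $|B'_{1,i}|\le b$ and $|\xi_i|\le b$ for all $i\le k$. Lemma 9, with $P^i(\zeta)=\zeta^D$, $r=0$ and $\beta=1/Q$, shows that a dominant index $i$ is likely to exist. Then $|\xi_i|=a$, and by (9) the vector
$$x_m=x_0^{\circ D}-h^{\circ D}+y_m+\varepsilon_m$$
is within $0.04\,a^D$ of $\xi_i^De_i$. Hence $x_m\in\mathcal C_i$.

**Case II.** Now $k\ge Q^5$, $\rho^2\ge L/(3Q)\ge1$ and $m^2\le L/Q^5$. We proceed in three steps.

*Step 1: the frozen coordinates hardly interact.* By Lemma 2,
$$\mathbb P\Big(\sup_s\|B_s\|_\infty\ge Re^\eta\Big)\le2Q^2e^{-2\eta R^2}\le2Q^2e^{-Q^4}.$$
Outside this event, $x_0$ is the final value of the process obtained by stopping each of the first $k$ coordinates of $B$ at modulus $Re^\eta$. The same holds for $h+(\xi_i-h_i)e_i$ if coordinate $i$ is stopped at $Re^\eta$ and the other $k-1$ at $\rho$. Apply Lemma 7 to these $k+1$ processes, with $r=Re^\eta$.

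Write $\bar R=Re^{2\eta}$, $\Delta^i_t=\Delta^i_t(\xi_i)$ and $u^i_t=y_t+y^i_t(\xi_i)$. It is likely that $\|F_{x_t}\|\le\bar R^d$ for $t\le m$, and that each $u^i_t$ equals the final value of a process of speed $2d\bar R^{d-1}$.

The symmetry of $F$ gives $\Delta^i_{t+1}=F_{u^i_t}\Delta^i_t$. Therefore
$$F(\Delta^i_t,\Delta^j_t)=(\xi_i-h_i)(\xi_j-h_j)\,G^{ij}_t(u^i_0,\dots,u^i_{t-1},u^j_0,\dots,u^j_{t-1}),$$
where $G_t^{ij}$ is the deterministic $2t$-linear map
$$G^{ij}_t(u_0,\dots,u_{t-1},u'_0,\dots,u'_{t-1})=F\big(F_{u_{t-1}}\cdots F_{u_0}e_i,\ F_{u'_{t-1}}\cdots F_{u'_0}e_j\big).$$
This is a chain of $2t+1$ copies of $F$. For fixed $i$, the array $(G^{ij}_t)_{j\le n}$ is obtained from $e_i$ by $2t+1$ successive applications of an unfolding of $F$, each replacing one index by two. Hence
$$\sum_j\|G^{ij}_t\|_F^2\le4^{2t+1}.$$

Let $\kappa=e^{-L/Q^3}$. Call distinct $i,j\le k$ *close* if $\|G^{ij}_t\|_F>2^{2t+1}\kappa$ for some $t<m$. This relation is symmetric, and each index is close to at most $m\kappa^{-2}$ others. Since $\pi_i\le2e^{-\rho^2}\le e^{-L/(4Q)}$, Lemma 2 yields
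$$\mathbb P(i,j\in S)\le\max\{\pi_i,\pi_j\}^{1+1/(2Q)}\le(\pi_i+\pi_j)e^{-L/(8Q^2)}.$$
So $S$ contains a close pair with probability at most $2m\exp\big(2L/Q^3+L/Q^4-L/(8Q^2)\big)$. It is likely to contain none.

For the pairs that are not close, apply Lemma 1(b) with $q=4L$ to the processes representing the $u^i_t$. By Markov's inequality, each bound is exceeded by a factor $e$ with probability at most $e^{-4L}$. There are at most $k^2m$ such bounds. It is therefore likely that, for all distinct $i,j\in S$ and all $t<m$,

$$\begin{aligned}\|F(\Delta^i_t,\Delta^j_t)\|&\le4\bar R^2\cdot e\,(2t)!\,(4L)^t\cdot\prod_{l<t}\big(2^{l+1}\bar R^{2^l-1}\big)^2\cdot2^{2t+1}\kappa\\&\le2^{4m^2}\kappa\,\bar R^{2d}.\end{aligned}\tag{10}$$

The last inequality uses $\bar R\ge1$ and $4L\le2^m$.

*Step 2: their contributions add up.* Let $\tilde x_t=y_t+\sum_{i\in S}\Delta^i_t$ and $\varepsilon_t=x_t-\tilde x_t$. Then $\varepsilon_0=0$. Expanding $f(\tilde x_t)$ gives $\tilde x_{t+1}$ plus the cross terms, so
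$$\varepsilon_{t+1}=2F_{x_t}\varepsilon_t-F(\varepsilon_t,\varepsilon_t)+\sum_{i,j\in S,\ i\ne j}F(\Delta^i_t,\Delta^j_t).$$
By (10), $\alpha_t=\|\varepsilon_t\|/\bar R^d$ satisfies $\alpha_{t+1}\le2\alpha_t+2\alpha_t^2+|S|^22^{4m^2}\kappa$. By induction,
$$\alpha_t\le3^t|S|^22^{4m^2}\kappa\le e^{-L/(2Q^3)}\qquad(t\le m).$$
Since $\bar R^D=e^{3\eta D}N\le e^{6L/Q^5}N$, we obtain $\|\varepsilon_m\|\le N/100$.

*Step 3: one contribution dominates.* Let $\mathcal G$ be the $\sigma$-field generated by $B'$ and by the stopped paths $(B''_{s\wedge\tau_i,i})_s$. Given $B'$, each $\tau_i$ is a stopping time of the $i$-th coordinate of $B''$, and these coordinates are independent. By the strong Markov property, given $\mathcal G$ the $\xi_i$ are independent complex Gaussian variables, with variances $(1-\tau_i)/Q$ and means $c_i=B'_{1,i}+B''_{\tau_i,i}$. The vector $h$, the polynomials $P^i_m$ and the set
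$$J=\{i\in S:\ 1-\tau_i\ge Q^{-14},\ |c_i|\le b\}$$
are $\mathcal G$-measurable.

Call $i\le k$ *heavy* if $|\xi_i|\ge\rho e^\gamma$. A heavy index lies in $S$ and satisfies $|B_{1,i}-B_{\tau_i,i}|\ge\gamma\rho$. Hence
$$\mathbb P(i\text{ is heavy and }1-\tau_i<Q^{-14})\le e^{-\gamma^2\rho^2Q^{14}}\le e^{-QL/3}.$$
Each of $|\xi_i|$ and $|\xi_i-c_i|$ exceeds $b/2$ with probability at most $e^{-QL}$. It is thus likely that $\|x_0\|_\infty\le b$ and that all heavy indices lie in $J$.

On the $\mathcal G$-measurable event that the iterates of $h$ satisfy (8) with $r=\rho$, Lemma 8 lets us apply Lemma 9 conditionally to $(\xi_i)_{i\in J}$. We take $P^i=P^i_m$, $r=\rho e^\gamma$ and $\beta=Q^{-15}$, so the probability bound is $O(Q^{-4})$. Since $\|x_0\|_\infty\ge R$, some $Y_j$ is at least $N$. It is therefore likely that a dominant index $i$ exists, and then $Y_i\ge N$.

Finally, write
$$x_m-P^i_m(\xi_i)e_i=y_m^\perp+(\Delta^i_m)^\perp+\sum_{j\ne i\text{ heavy}}\Delta^j_m+\sum_{j\in S\text{ not heavy}}\Delta^j_m+\varepsilon_m.$$
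By Lemma 8, (9) and Step 2, the third term has norm at most $0.03\,Y_i$ and each of the others at most $0.01\,Y_i$. Since $0.07/0.93<1/10$, we have $x_m\in\mathcal C_i$. ∎

## 5 Learning Negative Mixtures from Estimated Moments

Theorem 5 gives one component. To obtain all of them without deflation, we choose the covariance of the starting points so that no component is favored. The suitable matrix is the classical trace form of a commutative algebra. For the system (1) it equals $\sum_i\mu_i\mu_i^\top$, whatever the signs of the weights.

**Algorithm 1.** *Input:* $k$, real symmetric estimates $\widehat M_2$ and $\widehat{\mathcal M}_3$, and integers $N,t_1,t_2$.

1. Let the columns of $P$ be orthonormal eigenvectors of $\widehat M_2$ for its $k$ eigenvalues of largest modulus. Set $A=P^\top\widehat M_2P$ and $\mathcal A=\widehat{\mathcal M}_3(P,P,P)$.
2. Set $H_{jl}=\operatorname{tr}\big(A^{-1}\mathcal A(I,I,e_j)A^{-1}\mathcal A(I,I,e_l)\big)$, $K=H^{-1/2}$ and $g(x)=K^{-1}A^{-1}\mathcal A(I,Kx,Kx)$.
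3. Draw $N$ standard complex Gaussian vectors. Apply $x\leftarrow g(x)/\|g(x)\|$ to each of them $t_1$ times. Discard those for which $\|g(x)\|<0.999$, and apply $t_2$ more steps to the others.
4. Keep a maximal subfamily in which $|x^*x'|<1/2$ for all pairs. For each member, put $\theta=Kx$ and output
$$\widehat\mu=\operatorname{Re}\frac{P\mathcal A(I,\theta,\theta)}{\theta^\top A\theta},\qquad\widehat w=\operatorname{Re}\frac{(\theta^\top A\theta)^3}{\mathcal A(\theta,\theta,\theta)^2}.$$

The complex whitening matrix $W=A^{-1/2}$ satisfies $WW^\top=A^{-1}$. Step 3 is therefore the iteration (4), up to scaling and a linear change of coordinates.

**Theorem 10.** *There is an absolute constant $C$ with the following property. Let $\chi\ge2$, $0<a\le1$ and $0<p\le1/2$. In (1), suppose that the singular values of $U=[\mu_1\cdots\mu_k]\in\mathbb R^{n\times k}$ and the numbers $|w_i|/\bar w$ lie in $[1/\chi,\chi]$, for some $\bar w>0$. Suppose that*
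$$\|\widehat M_2-M_2\|\le\epsilon\bar w,\qquad\|\widehat{\mathcal M}_3-\mathcal M_3\|_\flat\le\epsilon\bar w,\qquad0<\epsilon\le(a/\chi)^C.$$
*Take $N=\lceil Ck^{1+a}\log(k/p)\rceil$, $t_1=\lceil\log_2(C\log(2k)/a)\rceil$ and $t_2=\lceil\log_2\log_2(1/\epsilon)\rceil$. With probability at least $1-p$, Algorithm 1 returns exactly $k$ pairs, which after reordering satisfy*
$$\|\widehat\mu_i-\mu_i\|+|\widehat w_i/w_i-1|\le\chi^C\epsilon.$$

*Proof.* By scaling, assume that $\bar w=1$. Write $\approx$ for equality up to $\chi^{O(1)}\epsilon$ in spectral or unfolding norm.

Weyl's inequality gives $\|(I-PP^\top)M_2\|\le2\epsilon$. Since $U=M_2U(U^\top U)^{-1}\operatorname{diag}(w)^{-1}$, the matrix $\tilde U=P^\top U$ satisfies $P\tilde U\approx U$, and its singular values lie in $[1/(2\chi),\chi]$. Also, $A$ and $\mathcal A$ are within $\epsilon$ of the tensors (1) built from $\tilde U$.

For those exact tensors, $A^{-1}\mathcal A(I,I,\theta)=\tilde U^{-\top}\operatorname{diag}(\tilde U^\top\theta)\tilde U^\top$. In that case $H=\tilde U\tilde U^\top$ and $g(x)=O^\top(Ox\circ Ox)$, where $O=\tilde U^\top(\tilde U\tilde U^\top)^{-1/2}$ is orthogonal.

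In general, $H=\mathcal A_{(1)}(A^{-1}\otimes A^{-1})\mathcal A_{(1)}^\top$, where $\mathcal A_{(1)}$ is the unfolding of $\mathcal A$. All these factors have norm at most $\chi^{O(1)}$. Hence $H\approx\tilde U\tilde U^\top$ is positive definite, and $K\approx(\tilde U\tilde U^\top)^{-1/2}$. It follows that $f(x)=Og(O^\top x)$ has the form (5), with $n=k$ and $\delta=\chi^{O(1)}\epsilon$. In these coordinates the starting points are still standard Gaussian.

Fix $i$, and take
$$r^2=\log(8k),\qquad\gamma=a/4,\qquad\eta=a/16,\qquad\Lambda=10/a.$$
Let $m$ be the least integer with $2^m\ge(2/\gamma)\log(100\sqrt k)$. Represent a starting point $\xi$ by a standard Brownian motion. Set its coordinate $i$ to zero, and stop each other coordinate at modulus $r$. Some coordinate is stopped with probability at most $1/4$, and Lemma 7 fails with probability at most $1/4$. Independently of these events, $|\xi_i|\ge re^\gamma$ with probability $(8k)^{-e^{2\gamma}}\ge(8k)^{-1-a}$.

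When $|\xi_i|\ge re^\gamma$ and neither failure occurs, Lemma 8 applies, and
$$\|y_m\|\le\sqrt k\,e^{-\gamma2^m/2}|P^i_m|\le|P^i_m|/100.$$
So a run is in $\mathcal C_i$ at step $m$ with probability at least $k^{-1-a}/128$. With probability at least $1-p$, every cone is reached by one of the $N$ runs.

Since $t_1\ge m+4$, these runs pass the test in Step 3, by Lemma 4. Conversely, a unit vector with $\|f(x)\|\ge0.999$ has $\|x\|_\infty\ge\|x\circ x\|\ge0.998$, so it lies in a cone. Unit vectors satisfy $|x^*x'|>1/2$ if they lie in the same cone, and $|x^*x'|<1/2$ if they lie in different cones. Step 4 thus keeps exactly one vector in each cone.

By Lemma 4 and the choice of $t_2$, the corresponding $\theta$ is proportional to a vector $\approx\tilde U^{-\top}e_i$. The output formulas are invariant under scaling of $\theta$. For that vector, $\theta^\top A\theta\approx w_i$, $\mathcal A(\theta,\theta,\theta)\approx w_i$ and $P\mathcal A(I,\theta,\theta)\approx w_i\mu_i$. The error bound follows. ∎

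Each power step costs $O(k^3)$ operations. For negative mixtures of spherical Gaussians, Rabusseau and Denis (2014, Section 5) express $M_2$ and $\mathcal M_3$ through the first three moments. Theorem 10 applies to any estimates of these tensors with the stated accuracy.

## 6 Conclusion

The complex tensor power method was introduced to handle negative weights. We have shown that its complex starting point also makes it robust. One run tolerates arbitrary noise of constant unfolding norm, a level at which polynomially many real runs can all fail.

Several questions remain. We have not optimized the exponent in Theorem 5, and the true dependence on $\chi$ and $p$ is unknown. It would also be useful to know whether deflation can reduce the $k^{1+a}$ runs of Theorem 10 to about $k$, and whether the argument extends to higher orders.

## Appendix A. Proofs and Complements

### A.1 Proofs of Lemmas 1 and 2

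*Proof of Lemma 1.* (a) This is the trace-exponential argument for matrix martingales (Tropp, 2011; Bacry et al., 2018). We have $G(X_s,\cdot)=\int_0^s\sum_jC_j\,dW_j$ with $C_j=G(He_j,\cdot)$. For a unit vector $v$,
$$\sum_j\|C_jv\|^2=\|G(\cdot,v)H\|_F^2\le a^2b^2.$$
Contracting the output mode instead gives $\sum_j\|C_j^*v\|^2\le a^2b^2$.

Let $Y_s$ be the $2n\times2n$ Hermitian dilation of $G(X_s,\cdot)$. It is an integral $\int\sum_lK_l\,d\beta_l$ against independent real Brownian motions, with $K_l$ Hermitian and $\sum_lK_l^2\preceq a^2b^2I$. For Hermitian $M$ and $K$, the second derivative of $\operatorname{tr}e^{M+xK}$ at $x=0$ is at most $\operatorname{tr}(e^MK^2)$. To see this, diagonalize $M$ and bound the logarithmic mean by the arithmetic mean.

By Itô's formula, $e^{-\lambda^2a^2b^2s/2}\operatorname{tr}e^{\lambda Y_s}$ is a nonnegative supermartingale starting at $2n$. The maximal inequality with $\lambda=u/(ab)$ gives the claim.

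(b) For $q\ge2$, the inequality of Zakai (1967) reads
$$\Big(\mathbb E\Big\|\int_0^sK\,dW\Big\|^q\Big)^{2/q}\le(q-1)\int_0^s(\mathbb E\|K\|_F^q)^{2/q}.$$
It holds in every dimension, by Itô's formula for $\|\cdot\|^q$ and Hölder's inequality. By (3), $G(X^1_s,\dots,X^l_s)$ is such an integral, with
$$\|K\|_F\le\sum_{j=1}^la_j\|G(X^1,\dots,X^{j-1},\cdot\,,X^{j+1},\dots,X^l)\|_F.$$
Each summand involves a matrix-valued $(l-1)$-linear map with the same Frobenius norm as $G$. Induction on $l$ concludes. ∎

*Proof of Lemma 2.* The first bound is Lévy's reflection inequality. For the others we use Theorem 1(i) of Chen et al. (2015), in the following form. If $X_1,\dots,X_l$ are centered jointly Gaussian vectors whose joint covariance is at most $q$ times its block-diagonal part, then for measurable sets $S_i$,
$$\mathbb P(X_i\in S_i\text{ for all }i)\le\prod_i\mathbb P(X_i\in S_i)^{1/q}.$$
Since $\Sigma\preceq I\preceq Q\operatorname{diag}(\sigma_i^2)$, the third bound follows with $q=Q$.

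The correlation matrix of $B_1$ is at least $I/Q$, so its off-diagonal entries have modulus at most $1-1/Q$. We may therefore take $q=2-1/Q$ for the values of coordinates $i$ and $j$ at finitely many times. Letting these times become dense gives the second bound. ∎

### A.2 Proof of Lemma 7

Let $u=\Lambda r$, and define
$$r_0=r(1+\delta\Lambda),\qquad r_{t+1}=r_t^2(1+4^{t+1}\delta\Lambda^2),\qquad a_t=2^tr_0\cdots r_{t-1},\qquad b_t=ua_t.$$
Since $\log(1+x)\le3x^{1/3}$,
$$2^{-t}\log r_t\le\log r+\delta\Lambda+3(\delta\Lambda^2)^{1/3}\sum_{j\ge1}2^{-j/3}\le\log r+\eta.$$
So $r_t\le(re^\eta)^d$ and $a_t\le d(re^\eta)^{d-1}$. From $r_l\le r_{l+1}/r_l$ we also get $b_t\le\Lambda d\,r_t$.

In this proof, $y_t$ denotes the process $f^t(X_s)$. Let $\tau$ be the first time at which, for some $t\le m$,
$$\|E_{y_t}\|\ge\delta b_t\qquad\text{or}\qquad\|E(y_t,y_t)\|_\infty\ge2\delta b_t^2.$$
We claim that up to time $\tau$, for $t\le m$,

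$$\|y_t-X^{\circ d}\|_\infty+\delta b_t\le r_t-r^d.\tag{11}$$

For $t=0$ this is an equality. If it holds for $t$, then $\|y_{t+1}-X^{\circ2d}\|_\infty\le r_t^2-r^{2d}+2\delta b_t^2$. Moreover, $b_{t+1}=2r_tb_t$, so
$$2\delta b_t^2+\delta b_{t+1}\le4^{t+1}\delta\Lambda^2r_t^2=r_{t+1}-r_t^2.$$
This proves (11). Consequently, up to time $\tau$, both $\|y_t\|_\infty$ and $\|F_{y_t}\|$ are at most $r_t$, and the inequalities (7) and (8) hold.

The derivative of $f^t$ at $X$ is $2^tF_{y_{t-1}}\cdots F_{y_0}$. By (3), the process $y_t$ stopped at $\tau$ has speed $a_t$. Likewise, $E(y_t,y_t)$ stopped at $\tau$ has speed $2\delta b_ta_t$.

Apply Lemma 1(a) to the first process with $G=E$, and to the second with $G=\circ$. The thresholds are $\delta a_tu=\delta b_t$ and $2\delta b_ta_tu=2\delta b_t^2$, which are exactly those defining $\tau$. A union bound gives $\mathbb P(\tau\le1)\le4n(m+1)e^{-u^2/2}$. ∎

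### A.3 Proof of Lemma 8

We drop the superscript $i$. Let $|\zeta|\ge re^\gamma$, $\omega=17\delta\Lambda^2/\gamma^2$ and $\beta_t=\|\Delta_t^\perp\|/|P_t|$. We prove by induction that
$$\big|\log|P_t|-d\log|\zeta|\big|\le(d-1)\eta\qquad\text{and}\qquad\beta_t\le1/100.$$
At $t=0$ we have $P_0=\zeta$ and $\beta_0=0$.

Assume the claim up to $t$. Then $q_t=(re^\eta)^d/|P_t|\le e^{-\gamma d/2}$, so $dq_t\le1/\gamma$ and $\|\Delta_t\|\le3|P_t|$. Let $v=2E(y_t,\Delta_t)+E(\Delta_t,\Delta_t)$. By (8),
$$\|v\|\le(6\delta\Lambda/\gamma+9\delta)|P_t|^2,\qquad|E(y_t,y_t)_i|\le2\delta\Lambda^2\gamma^{-2}|P_t|^2.$$
The iteration reads
$$P_{t+1}=P_t^2+E(y_t,y_t)_i+v_i,\qquad\Delta_{t+1}^\perp=\Delta_t^\perp\circ(2y_t+\Delta_t^\perp)+v^\perp.$$
The first identity gives $|P_{t+1}/P_t^2-1|\le\omega\le\eta/2$, which implies the claim on $P_{t+1}$. The second gives
$$\beta_{t+1}\le\frac{\beta_t(2q_t+\beta_t)+\omega}{1-\omega}.$$
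This is at most $3\beta_t+2\omega$ in all cases, and at most $\beta_t/2+2\omega$ when $\gamma d\ge4$.

Let $t_*$ be the least integer with $\gamma2^{t_*}\ge4$. Up to step $t_*$, we have $\beta_t+\omega\le3^t\omega\le64\omega/\gamma^2$. After step $t_*$, the bound $\beta_t\le64\omega/\gamma^2$ is preserved. Since $64\omega/\gamma^2\le1/100$, the induction is complete.

The bound for $|\zeta|\le re^\gamma$ follows from the maximum principle applied to the polynomial map $\Delta_t$. ∎

### A.4 Proof of Lemma 9

The polynomial $P^i$ has degree $D$, and its roots $\alpha$ satisfy $|\alpha|\le r$. For $|\zeta|>r$ we have $\operatorname{Re}\frac{\zeta}{\zeta-\alpha}\ge\frac12$. Hence, along each ray,

$$\frac{\partial\log|P^i(\zeta)|}{\partial\log|\zeta|}\ge\frac D2\qquad(|\zeta|>r).\tag{12}$$

Let $H=86b^2/\beta$. We may assume that $D\ge4H$, since otherwise the claimed bound exceeds $1$.

Let $M_i=\sum_{j\ne i}Y_j$. Define $Z_i=Y_i/M_i$ if $0<Y_i\le100M_i$ and $M_i\le k(1.1b)^D$, and $Z_i=0$ otherwise. On the event of the lemma, $\sum_iZ_i\ge1$. At most one index is dominant, so it suffices to prove that

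$$\mathbb EZ_i\le\frac{800H}{D}\,\mathbb P(i\text{ is dominant}).\tag{13}$$

Condition on the $\xi_j$, $j\ne i$, and on $\arg\xi_i$. We may assume that $0<M_i\le k(1.1b)^D$. By (12), $Y_i$ is a nondecreasing function of $u=\log|\xi_i|$. Let $u_*=\inf\{u:Y_i>100M_i\}$. Since $(2b/1.1)^D>100k(1.1b)^D$, we have $u_*\le\log(2b)$. Again by (12), $Z_i\le100e^{-(u_*-u)D/2}$ for $u<u_*$, while $Z_i=0$ for $u>u_*$.

Let $c$ and $\sigma^2$ be the mean and variance of $\xi_i$. The conditional density $\psi$ of $u$ is proportional to $e^{2u}\exp(-|\xi_i-c|^2/\sigma^2)$. For $u\le\log(6b)$, and in particular for $u\le u_*+1$,
$$|(\log\psi)'(u)|\le2+\frac{2\cdot6b\cdot7b}{\beta}\le H.$$
Therefore, conditionally,
$$\mathbb EZ_i\le\frac{100\,\psi(u_*)}{D/2-H}\le\frac{400\,\psi(u_*)}D,\qquad\mathbb P(u>u_*)\ge\psi(u_*)\int_0^1e^{-Hx}dx\ge\frac{\psi(u_*)}{2H}.$$
Comparing these bounds and removing the conditioning proves (13). ∎
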